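# A Square-Root Law for Coded Caching of Nonuniform Demands with Intra-File Linear Placement in Large Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when knowledge of file popularities can lower the expected delivery rate of coded caching. Caches may store arbitrary linear functions of individual files, which includes uncoded placement, and delivery is unrestricted. All results concern large systems: the number of users grows, the library grows faster, and the total storage is a fixed multiple of the library size. We prove that the popularity-blind scheme of Maddah-Ali and Niesen is optimal at every storage level if and only if no fraction $u$ of the library attracts more than a fraction $\sqrt u$ of the requests. More generally, we determine the optimal rate under an explicit condition, where it is attained by a coded two-group placement. For Zipf demands with exponent $\alpha<1$, the popularity-blind scheme is optimal at every storage level when $\alpha\le 1/2$, and at no positive level when $\alpha>1/2$. In the latter case, once the total storage is at least $4/(1-\alpha)$ libraries, coded placement strictly outperforms every uncoded placement. The converse uses submodularity on chains of subspaces.

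## I. Introduction

### A. Background

In coded caching [1], a server with $N$ files is connected to $K$ users by a broadcast link. Each user fills a cache of $M$ files before the requests are known. The server then sends coded messages, each useful to several users. The scheme of Maddah-Ali and Niesen (MAN) treats all files alike. When $t=KM/N$ is an integer, each of its messages serves $t+1$ users.

Real requests are nonuniform, which suggests giving popular files more storage. However, a coded message is efficient only when its components are stored about equally widely. It is therefore unclear how skewed the demands must be before unequal storage pays. Constant-factor results cannot decide this, and neither can optimization for one delivery algorithm. A tight converse is needed.

### B. Related Work

One line of work establishes order optimality. File grouping was introduced in [2]. Caching a set of popular files uniformly and ignoring the rest is approximately optimal for Zipf demands [3] and for general demands [4]. For Zipf exponents $\alpha<1$, even uniform placement is order optimal [3, Theorem 3]. At that resolution, the behavior changes only at $\alpha=1$.

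A second line optimizes uncoded placement for the XOR delivery of [1], also called structured clique cover (SCC) delivery [5]–[7]. Our starting point is the work of Saberali, Lampe and Blake [6]. They write the SCC rate as a Lovász extension, put a price on storage, and arrive at memory sharing between two-group placements. We borrow the first two ideas for use with unrestricted delivery, and do not rely on their optimality claim. Coding across caching levels can improve on SCC delivery [8].

Tight converses for uncoded placement use the acyclic index coding bound. They cover uniform demands [9], [10], two files [11], and distinct requests under the additional "popularity-first" restriction on placement [12]. For general coded placement, the uniform case is known within a factor of about two [13].

Coding within files has been used for decentralized caching [14] and for hotplug systems, in which only some users turn out to be active [15]. Tuninetti [16] shows that one coded placement can reproduce the MAN placement on every active set of a given size. That fact is the building block of our achievable schemes.

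### C. Our Contributions

We allow intra-file linear placement and arbitrary, possibly nonlinear, delivery. We let $K\to\infty$ and $K/N\to0$ with $t$ fixed. Let $P(u)$ be the limiting request probability of the most popular fraction $u$ of the files, assumed continuous. In this setting we prove the following.

- **A square-root law.** The MAN scheme is optimal for all $t$ if and only if $P(u)\le\sqrt u$ for all $u$ (Corollary 1).
- **Exact rates with unequal storage.** Under a generalization of that condition, a coded two-group placement is optimal, and its rate has a closed form (Theorem 2).
- **A transition at Zipf exponent $1/2$.** For $0\le\alpha<1$ and any given $t>0$, the MAN scheme is optimal if and only if $\alpha\le1/2$. For $1/2<\alpha<1$ and $t\ge4/(1-\alpha)$, popularity can be exploited by coded placement but by no uncoded placement (Theorem 4).
- **A guarantee for every profile.** The scheme of [6] is within a factor $3/2$ of the optimum, and this factor is sharp (Corollary 2 and Example 1).

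The lower bounds for coded placement all follow from one inequality, Lemma 2. We do not treat nonlinear placement or placement that mixes different files. For $\alpha>1/2$ we do not determine the optimal rate with coded placement.

Section II defines the model and Section III develops the converse. Section IV identifies optimal placements. Section V treats Zipf demands, and Section VI concludes. Longer calculations are in the appendices.

## II. Problem Setup and Formulation of the Large-System Rate

### A. Problem Setup

**Notation 1.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$.

The files $W_1,\dots,W_N$ are independent and uniform on $\mathbb F_2^F$. In an *intra-file linear placement*, user $k$ stores the image of each $W_n$ under a linear map of rank $q_{k,n}F$, where $\sum_n q_{k,n}\le M$. This includes codes over extension fields. The placement is *uncoded* if every map selects a subset of the bits.

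The requests $\mathbf d=(d_1,\dots,d_K)$ are independent, with common distribution $p_1\ge\dots\ge p_N$. The server broadcasts an arbitrary function $X$ of the library and $\mathbf d$, of length $R(\mathbf d)F$ bits. Each user must recover its file from $X$, $\mathbf d$ and its cache.

Let $R_{\rm lin}(M)$ be the infimum of $\mathbb E R(\mathbf d)$ over all $F$ and all such schemes. Define $R_{\rm unc}(M)$ likewise for uncoded placement. Both are convex in $M$, by memory sharing.

### B. The Large-System Regime

Let $P_N$ be the piecewise linear function on $[0,1]$ with $P_N(n/N)=p_1+\dots+p_n$.

**Definition 1.** A *large system with profile $P$* is a sequence of instances in which $K\to\infty$, $K/N\to0$, and $P_N$ converges pointwise to a continuous function $P$.

The convergence is then uniform, because each $P_N$ is monotone. Zipf demands, $p_n\propto n^{-\alpha}$ with $0\le\alpha<1$, have profile $P(u)=u^{1-\alpha}$.

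For fixed $t\ge0$, let $r^-_{\rm lin}(t)$ and $r^+_{\rm lin}(t)$ be the lower and upper limits of $R_{\rm lin}(tN/K)/K$. We write $r_{\rm lin}(t)$ when they agree, and use the same notation for uncoded placement.

### C. Reference Schemes

The MAN rate is $(K-t)/(t+1)$ for integer $t$. With memory sharing, its limiting rate per user is the piecewise linear interpolation of $1/(t+1)$ between integers:

$$
\rho(t)=\max_{g=1,2,\dots}\frac{2g-t}{g(g+1)}. \tag{1}
$$

For $t>0$ the maximum is attained at $g=\lceil t\rceil$.

A two-group placement of [6] stores each bit of the top fraction $u$ of the files in $s$ caches, and stores nothing else. With SCC delivery and storage price $\gamma>0$, the least limiting cost of such a placement is

$$
J(\gamma)=\inf_{0<u\le1,\ s\in\mathbb Z_{\ge0}}\Big\{1-P(u)+\frac{1-(1-P(u))^{s+1}}{s+1}+\gamma us\Big\}. \tag{2}
$$

Memory sharing between these placements gives the rate

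$$
r_2(t)=\sup_{\gamma>0}\{J(\gamma)-\gamma t\}.
$$

## III. A Lower Bound for Arbitrary Delivery

### A. A Submodular Function on Subspaces

Fix a scheme, a demand vector, and $L$ users with distinct requests. In this subsection and the next, relabel so that user $i\in[L]$ requests file $i$.

The tuple $W=(W_1,\dots,W_L)$ lies in $V=V^1\oplus\dots\oplus V^L$, where each $V^j=\mathbb F_2^F$. Let $W'$ denote the remaining files. For a subspace $E\subseteq V$, define

$$
h(E)=\frac1F\,H(X\mid W\bmod E,\ W').
$$

Clearly $h$ is nondecreasing and $0\le h\le R(\mathbf d)$.

Call $E$ *split* if $E=E^1\oplus\dots\oplus E^L$ with $E^j\subseteq V^j$. Sums and intersections of split subspaces are split and are computed componentwise. The kernel $U_i\subseteq V$ of the placement map of user $i$ is split, and $U_i^j$ has codimension $q_{i,j}F$. Let $T_i$ be obtained from $U_i$ by replacing its $i$th component with zero.

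**Lemma 1.** For all subspaces $E$ and $E'$,

$$
h(E+E')+h(E\cap E')\le h(E)+h(E'). \tag{3}
$$

For every split subspace $E$ and every $i\in[L]$,

$$
h(E)-h(E\cap T_i)\ge \frac{\dim E^i}{F}-q_{i,i}. \tag{4}
$$

*Proof.* Choose a basis of $V$ in which both $E$ and $E'$ are coordinate subspaces. The coordinates of $W$ in this basis are independent. Adding a coordinate to a subspace raises $Fh$ by the mutual information between that coordinate and $X$, given $W'$ and the coordinates still outside. By independence, this increment cannot increase when fewer coordinates are given. This proves (3).

The pair $Y=(W\bmod(E\cap U_i),\,W')$ determines the cache of user $i$. Hence $X$ and $Y$ determine $W_i$, and

$$
Fh(E)\ge H(X\mid Y)=H(W_i\mid Y)+H(X\mid Y,W_i).
$$

The first term equals $\dim(E^i\cap U_i^i)$, which is at least $\dim E^i-q_{i,i}F$. The second equals $Fh(E\cap T_i)$. ∎

### B. A Bound for One Demand Vector

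The acyclic bound reveals caches and files one user at a time, and tracks what remains unknown. We instead track a whole chain of subspaces, which also records what has been revealed repeatedly. Replacing two objects by their join and meet is the uncrossing step behind the Lovász extension [17]. Intersections of subspaces play a similar role in linear rank inequalities [18].

**Lemma 2.** For every integer $g\ge1$ and all $a_1,\dots,a_L\in\{0,\dots,g\}$,

$$
g(g+1)R(\mathbf d)\ge\sum_{j=1}^L a_j(2g+1-a_j)(1-q_{j,j})-2\sum_{i<j}a_ia_j\,q_{i,j}. \tag{5}
$$

*Proof.* Set $E_{0,c}=V$ for integers $c\ge1$, and $E_{0,c}=0$ for $c\le0$. Define recursively

$$
E_{i,c}=(E_{i-1,c}\cap T_i)+E_{i-1,c-a_i}. \tag{6}
$$

By induction, these subspaces are split, are nondecreasing in $c$, and vanish for $c\le0$. For uncoded placement and unit weights, $E_{i,c}$ is spanned by the bits that fewer than $c$ of the first $i$ users store or request.

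Let $\varphi$ be any function satisfying (3) on split subspaces, and put

$$
D_{i,c}=\varphi(E_{i-1,c})-\varphi(E_{i-1,c}\cap T_i).
$$

This is zero for $c\le0$. The two summands in (6) intersect in $E_{i-1,c-a_i}\cap T_i$. Therefore

$$
\varphi(E_{i-1,c})-\varphi(E_{i,c})\ge D_{i,c}-D_{i,c-a_i}.
$$

Summing over $c\in[m]$ and $i\in[\ell]$ gives

$$
m\varphi(V)-\sum_{c=1}^m\varphi(E_{\ell,c})\ge\sum_{i=1}^{\ell}\ \sum_{c=m-a_i+1}^{m}D_{i,c}. \tag{7}
$$

If $\varphi$ satisfies (3) with equality, then (7) is also an equality. We use (7) twice.

First take $\varphi(E)=\dim E^j/F$, $\ell=j-1$ and $m=g$. Equality holds, and $D_{i,c}\le q_{i,j}$ for $i<j$. Writing $e_{j,c}=\dim E_{j-1,c}^j/F\le1$, we obtain

$$
\sum_{c=1}^g(1-e_{j,c})\le\sum_{i<j}a_iq_{i,j}. \tag{8}
$$

Next take $\varphi=h$ and $\ell=L$. The left side of (7) is at most $mR(\mathbf d)$. When we sum over $m\in[g]$, the term $D_{j,c}$ with $c\in[g]$ occurs $w_{j,c}=\min\{a_j,\,g+1-c\}$ times. By (4),

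$$
\frac{g(g+1)}2R(\mathbf d)\ge\sum_{j=1}^L\sum_{c=1}^g w_{j,c}\big[(1-q_{j,j})-(1-e_{j,c})\big].
$$

Now use $\sum_c w_{j,c}=a_j(2g+1-a_j)/2$, the bound $w_{j,c}\le a_j$, and (8). ∎

### C. A Bound on the Expected Rate

In (5), each pair of users is charged only for the file of the later user. We may therefore put the most heavily cached files first. The total charge is then bounded by a Lovász extension of the storage allocation, which we can estimate one level set at a time.

**Theorem 1.** Consider a large system with profile $P$. Let $g\ge1$ be an integer, let $a:[0,1]\to\{0,\dots,g\}$ be a step function, and put $A(x)=\int_0^x a$. Suppose $\Gamma>0$ satisfies $A(P(u))^2\le\Gamma u$ for all $u\in[0,1]$. Then

$$
r^-_{\rm lin}(t)\ge\frac{1}{g(g+1)}\Big[\int_0^1a(x)\big(2g+1-a(x)\big)\,dx-\Gamma t\Big]. \tag{9}
$$

*Proof.* See Appendix A. ∎

## IV. Optimal Placement

### A. Coded Placement for File Groups

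The users who will request from a given group of files are unknown during placement, but their number is predictable. Each group thus poses a hotplug problem. The next lemma is known from [16]. We include a short proof for completeness.

**Lemma 3.** Let $1\le D\le K$ and $0\le s\le D$ be integers. There is an intra-file linear placement that stores a fraction $s/D$ of each file and permits serving any $D$ users at rate $(D-s)/(s+1)$.

*Proof.* The case $s=0$ is trivial. Otherwise, over a large extension field $\mathbb F$, choose $z_1,\dots,z_K\in\mathbb F^D$ such that any $D$ of them form a basis. View each block of $\binom Ds$ file symbols as an alternating $s$-linear form $\omega$ on $\mathbb F^D$. User $k$ stores $\omega(z_k,\cdot,\dots,\cdot)$, which takes $\binom{D-1}{s-1}$ symbols.

Fix any $D$ users. The values of $\omega$ on the $s$-subsets of their vectors are coordinates for $\omega$. Each of these users knows the coordinates whose subset contains its own vector. This is the MAN placement for $D$ users, so the delivery of [1] applies. ∎

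**Proposition 1.** Divide the library of a large system into finitely many groups. Let group $j$ have limiting size fraction $v_j$ and request probability $\pi_j$. For real $s_j\ge0$,

$$
r^+_{\rm lin}(t)\le\sum_j\pi_j\rho(s_j)\qquad\text{whenever}\qquad\sum_{j:\,s_j>0}\frac{v_js_j}{\pi_j}\le t. \tag{10}
$$

*Proof.* For each cached group, apply Lemma 3 with $D=\lceil K\pi_j\rceil$, sharing memory between adjacent integers $s$. Serve up to $D$ of its requesters in this way, adding dummy requesters if necessary. Any further requesters receive their files by unicast, and their expected number is $o(K)$. Requests for uncached groups are also served by unicast. Rounding errors in storage are absorbed by scaling the $s_j$ by $1-o(1)$. ∎

### B. Exact Rates and the Square-Root Law

**Theorem 2.** Consider a large system with profile $P$. Let $t>0$ and $0<v\le1$, and put $\pi=P(v)$ and $g=\lceil t\pi/v\rceil$. Suppose that

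$$
P(u)+(g-1)\big(P(u)-\pi\big)_+\le\pi\sqrt{u/v}\qquad\text{for all }u\in[0,1]. \tag{11}
$$

Then

$$
r_{\rm lin}(t)=1-\pi+\pi\,\rho(t\pi/v). \tag{12}
$$

This rate is attained by coded placement of the top fraction $v$ of the files, with the rest left uncached.

*Proof.* Proposition 1 gives achievability. In Theorem 1, take $a=1$ on $[0,\pi]$ and $a=g$ on $(\pi,1]$. The left side of (11) is then $A(P(u))$, so we may take $\Gamma=\pi^2/v$. The bound (9) becomes

$$
1-\pi+\pi\,\frac{2g-t\pi/v}{g(g+1)},
$$

which equals (12) by (1). ∎

For example, suppose there are two popularity levels, the higher one occupying a fraction $v$ of the library. Then (11) reduces to $\pi+g(1-\pi)\le\pi/\sqrt v$.

**Definition 2.** The *skew* of a profile is $\Theta=\sup_{0<u\le1}P(u)^2/u\in[1,\infty]$.

**Corollary 1 (square-root law).** In a large system, $r_{\rm lin}(t)=\rho(t)$ for all $t>0$ if and only if $P(u)\le\sqrt u$ for all $u$, that is, $\Theta=1$. Moreover, if the supremum defining $\Theta$ is attained at $v$, then $r_{\rm lin}(t)=1-\Theta t/2$ for $0<t\le v/P(v)$.

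*Proof.* If $\Theta=1$, apply Theorem 2 with $v=1$. If $P(v)^2>v$ for some $v$, cache only the top fraction $v$. For small $t>0$, Proposition 1 gives

$$
r^+_{\rm lin}(t)\le1-\frac{tP(v)^2}{2v}<1-\frac t2=\rho(t).
$$

The last assertion is Theorem 2 with $g=1$. ∎

### C. A Guarantee for Every Profile

**Corollary 2.** In every large system, $r_2(t)\le\frac32\,r^-_{\rm lin}(t)$.

*Proof.* Fix $\gamma>0$ and write $J=J(\gamma)\in[0,1]$. Taking $s+1=\lceil(\gamma u)^{-1/2}\rceil$ in (2) gives

$$
P(u)-1+J\le2\sqrt{\gamma u}.
$$

Apply Theorem 1 with $g=2$, with $a$ the indicator of $(1-J,1]$, and with $\Gamma=4\gamma$. It yields $r^-_{\rm lin}(t)\ge\frac23(J-\gamma t)$. Take the supremum over $\gamma$. ∎

## V. Zipf Demands and the Gain of Coded Placement

### A. Profiles with Infinite Skew

For $\Theta>1$, Corollary 1 gives an improvement only for small caches. For $\Theta=\infty$ the improvement persists at every storage level. A very small group of popular files can then be served cheaply on its own. Coded placement lets the remaining files be stored as though that group's requesters were absent.

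**Theorem 3.** In a large system with $\Theta=\infty$, we have $r^+_{\rm lin}(t)<\rho(t)$ for every $t>0$.

*Proof.* The function $r^+_{\rm lin}$ is convex and at most $\rho$. Suppose they agree at some $t>0$, and let $-\gamma$ be a subgradient of $r^+_{\rm lin}$ there. Then

$$
r^+_{\rm lin}(t')+\gamma t'\ge\rho(t)+\gamma t\qquad\text{for all }t'\ge0. \tag{13}
$$

In particular, $t$ minimizes $\rho(t')+\gamma t'$, so $\gamma>0$. Let $s$ be the smallest minimizer, which is an integer. Either $s=0$ or $s-1$ is not a minimizer. In both cases $\gamma s<1/(s+1)$. Hence we can fix an integer $\sigma$ such that

$$
\eta=\frac1{s+1}-\gamma s-\frac1{\sigma+1}>0.
$$

Since $\Theta=\infty$, there is a sequence $v\to0$ along which $\pi=P(v)\to0$ and $v=o(\pi^2)$. Apply Proposition 1 with parameter $\sigma$ for the top fraction $v$, and parameter $s$ for the rest. The rate plus $\gamma$ times the storage is at most

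$$
\frac{\pi}{\sigma+1}+\frac{1-\pi}{s+1}+\gamma\Big(\frac{v\sigma}{\pi}+\frac{s}{1-\pi}\Big)=\rho(s)+\gamma s-\eta\pi+o(\pi).
$$

For small $v$ in the sequence, this contradicts (13). ∎

### B. The Transition at Exponent One Half

To compare with uncoded placement, we need an auxiliary consequence of the acyclic bound.

**Lemma 4.** In a large system with Zipf exponent $0<\alpha<1$, we have $r_{\rm unc}(t)=\rho(t)$ for $t\ge4/(1-\alpha)$.

*Proof.* See Appendix B. ∎

**Theorem 4.** Consider a large system with Zipf exponent $0\le\alpha<1$.

1. If $\alpha\le1/2$, then $r_{\rm lin}(t)=r_{\rm unc}(t)=\rho(t)$ for every $t>0$.
2. If $\alpha>1/2$, then $r^+_{\rm lin}(t)<\rho(t)$ for every $t>0$.
3. If $\alpha>1/2$ and $t\ge4/(1-\alpha)$, then $r^+_{\rm lin}(t)<r_{\rm unc}(t)$.

*Proof.* Here $P(u)^2/u=u^{1-2\alpha}$. Thus $\Theta=1$ for $\alpha\le1/2$, and $\Theta=\infty$ otherwise. Apply Corollary 1, Theorem 3 and Lemma 4, noting that the MAN placement is uncoded. ∎

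The gain in part 3 is a positive fraction of the rate, although the fraction our construction gives may be very small. For other profiles the gain is substantial.

**Example 1.** Let a fraction $\varepsilon^3$ of the files share request probability $1-\varepsilon$ equally, and let the others share $\varepsilon$ equally. Take $t=2/\varepsilon$. Appendix C shows that, as $\varepsilon\to0$,

$$
r^+_{\rm lin}(t)\le\Big(\frac13+o(1)\Big)\varepsilon,\qquad
r^-_{\rm unc}(t)\ge\Big(\frac{1-e^{-2}}2-o(1)\Big)\varepsilon,\qquad
r_2(t)\ge\Big(\frac12-o(1)\Big)\varepsilon. \tag{14}
$$

Thus the best uncoded placement can need over $1.29$ times the rate of coded placement. The example also shows that the factor in Corollary 2 is sharp.

## VI. Conclusion

For large systems with intra-file linear placement, the curve $\sqrt u$ separates the profiles for which popularity is useless at all storage levels from those for which it can be exploited. For Zipf demands with $\alpha<1$, the dividing exponent is $1/2$ at every storage level. The same converse proves coded two-group placement optimal under condition (11). The optimal rate for $\alpha>1/2$ remains open, as does the extension of the square-root law to nonlinear or cross-file placement.

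## Appendix A. Proof of Theorem 1

Fix $0<\delta<1$ and a scheme with $M=tN/K$. All error terms below are uniform over schemes. Call the first $\lceil\delta N\rceil$ files *exceptional*. Every other file has $p_n\le1/(\delta N)$. Put $\tilde q_{k,n}=0$ for exceptional files and $\tilde q_{k,n}=q_{k,n}$ otherwise. Let $q_n=K^{-1}\sum_k\tilde q_{k,n}$, so that $\sum_nq_n\le M$.

*Ordering the users.* List the users as $k_1,\dots,k_K$ in nonincreasing order of $q_{d_k}$, breaking ties uniformly at random. Put $n_j=d_{k_j}$. The requests are exchangeable, so given $(n_1,\dots,n_K)$ the list of users is a uniform permutation. In particular, $\tilde q_{k_i,n_j}$ has conditional mean $q_{n_j}$.

Discard entry $j$ if $n_j$ is exceptional or occurs earlier in the list. The number $B$ of discarded entries satisfies

$$
\mathbb EB\le KP_N\big(\lceil\delta N\rceil/N\big)+\frac{K^2}{\delta N}=K\big(P(\delta)+o(1)\big). \tag{15}
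$$

Apply Lemma 2 to the remaining users, with weights $a_j=a(j/K)$. Put $S_j=a_1+\dots+a_j$. We have

$$
a_j(2g+1-a_j)\le g(g+1),\qquad 2a_jS_{j-1}\le S_j^2-S_{j-1}^2,\qquad \mathbb E\sum_jq_{n_j}\le t/\delta.
$$

Taking expectations in (5) therefore gives

$$
g(g+1)\,\mathbb ER\ge\sum_{j=1}^Ka_j(2g+1-a_j)-g(g+1)\Big(\mathbb EB+\frac t\delta\Big)-Q, \tag{16}
$$

where $Q=\mathbb E\sum_jq_{n_j}(S_j^2-S_{j-1}^2)$.

*Passing to level sets.* For $\theta\in[0,1]$, let the set $\{n:q_n>\theta\}$ have size $u_\theta N$ and request probability $\pi_\theta$. Then

$$
\int_0^1u_\theta\,d\theta\le\frac tK,\qquad \pi_\theta\le\min\{u_\theta/\delta,\ P_N(u_\theta)\}. \tag{17}
$$

The users requesting from this set form an initial segment of the list. Its length $\Lambda_\theta$ is binomial with parameters $K$ and $\pi_\theta$. Hence $Q=\int_0^1\mathbb E S_{\Lambda_\theta}^2\,d\theta$.

We claim that $A(\pi_\theta)^2\le(\Gamma+o(1))u_\theta$ uniformly in $\theta$. For $u_\theta\le\Gamma\delta^2/g^2$, this follows from $A(\pi_\theta)\le gu_\theta/\delta$. For larger $u_\theta$, it follows from the hypothesis and

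$$
A(\pi_\theta)\le A(P(u_\theta))+g\|P_N-P\|_\infty.
$$

Since $a$ is a step function bounded by $g$,

$$
S_{\Lambda_\theta}\le KA(\pi_\theta)+g|\Lambda_\theta-K\pi_\theta|+O(1).
$$

Take the $L^2$ norm over both $\theta$ and the requests. By (17),

$$
\sqrt Q\le\sqrt{K(\Gamma+o(1))t}+g\sqrt{t/\delta}+O(1).
$$

Thus $Q\le K\Gamma t+o(K)$. Substitute this and (15) into (16), divide by $K$, and pass to the limit. Letting $\delta\to0$ proves (9). ∎

## Appendix B. Proof of Lemma 4

The MAN scheme gives the upper bound. For the converse, put $\kappa=1/(1-\alpha)>1$ and $g=\lceil t\rceil\ge4\kappa$.

We use the acyclic bound [9], [10]. For uncoded placement and any ordered set of users with distinct requests, it says that $R(\mathbf d)$ is at least the sum, over those users, of the fraction of the requested file stored neither by that user nor by its predecessors.

*Step 1: an integral inequality.* Let $f(x)=g(g+1)x(1-x)^{g-1}$, a probability density on $[0,1]$. We show that for each $y\in[0,1]$, some set of measure $y$ has $f$-mass at most $y^\kappa$. Put $z=g(1-y)$.

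If $z\ge1$, use the interval $[1-y,1]$. Its mass is

$$
y^g(1+z)\le y^\kappa e^{-3z/4}(1+z)\le y^\kappa.
$$

If $z<1$, note that $[0,1/g]$ has mass $1-2(1-1/g)^g>1/4$. It therefore contains a set of measure $z/g=1-y$ whose mass is at least $z/4\ge\kappa(1-y)\ge1-y^\kappa$. Use the complement of that set.

*Step 2: linear bounds.* A bit stored by $s$ users is absent from the first $j$ caches of a uniformly random order with probability

$$
\psi_j(s)=\binom{K-s}{j}\Big/\binom Kj.
$$

This sequence is convex and nonincreasing in $s$. Put $\Delta_j=\psi_j(g-1)-\psi_j(g)$ and $b_j=\psi_j(g-1)+(g-1)\Delta_j$. Then $\psi_j(s)\ge b_j-\Delta_js$ for all $s$, and in particular $b_j\le1$.

For fixed $s$, we have $\psi_j(s)=(1-j/K)^s+o(1)$ uniformly in $j$. Consequently

$$
\frac1K\sum_jb_j\to\frac{2}{g+1},\qquad \Delta_j=\frac{f(j/K)}{g(g+1)}+o(1).
$$

Let $G(\ell)$ be the sum of the $\ell$ smallest $\Delta_j$. It is also the minimum of $\sum_j\lambda_j\Delta_j$ over $\lambda_j\in[0,1]$ with $\sum_j\lambda_j=\ell$. Step 1 therefore gives

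$$
G(\ell)\le\frac{K(\ell/K)^\kappa}{g(g+1)}+o(1)\,\ell. \tag{18}
$$

*Step 3: averaging.* Use the list and notation of Appendix A. Assign its successive entries to the positions $j$, taken in nondecreasing order of $\Delta_j$. Apply the acyclic bound to the undiscarded users in order of position. Also counting discarded users as predecessors only weakens the bound.

A bit of a nonexceptional file $n$ is stored by $Kq_n$ users on average. Step 2 and the level-set decomposition give

$$
\mathbb ER\ge\sum_jb_j-\mathbb EB-K\int_0^1\mathbb EG(\Lambda_\theta)\,d\theta. \tag{19}
$$

For $\Lambda\sim{\rm Bin}(K,\pi)$ and $\Lambda'\sim{\rm Bin}(K-1,\pi)$, uniformly in $\pi$,

$$
\mathbb E(\Lambda/K)^\kappa=\pi\,\mathbb E\big((1+\Lambda')/K\big)^{\kappa-1}=\pi^\kappa+o(1)\,\pi.
$$

Moreover, (17) implies $\pi_\theta^\kappa\le(1+o(1))u_\theta$. To see this, use $\pi_\theta\le u_\theta/\delta$ when $u_\theta\le\delta^{\kappa/(\kappa-1)}$, and uniform convergence of $P_N$ otherwise.

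By (17) and (18), the last term of (19) is therefore at most $Kt/(g(g+1))+o(K)$. Hence $r^-_{\rm unc}(t)\ge\rho(t)-P(\delta)$. Let $\delta\to0$. ∎

## Appendix C. Calculations for Example 1

*Coded placement.* In Proposition 1, use parameter $\varepsilon^{-2}$ for the popular group and $2-\varepsilon$ for the other. The storage is at most $\varepsilon/(1-\varepsilon)+t-1\le t$ for small $\varepsilon$. The rate is at most

$$
\rho(\varepsilon^{-2})+\varepsilon\rho(2-\varepsilon)=\varepsilon/3+O(\varepsilon^2).
$$

*Uncoded placement.* Order the requesters of unpopular files by independent uniform marks in $[0,1]$, and apply the acyclic bound. Dropping repeated requests costs $o(K)$. Consider a requested bit stored by $s$ users, not including its requester. It is counted with probability

$$
\phi(s)=\int_0^1(1-\varepsilon x)^s\,dx.
$$

The mean of $s$ over unpopular bits is at most $t/(1-\varepsilon^3)+o(1)$, so bits stored by their own requester contribute only $O(1)$. Since $\phi$ is convex and decreasing,

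$$
r^-_{\rm unc}(t)\ge\varepsilon\,\phi\big(t/(1-\varepsilon^3)\big)=\Big(\frac{1-e^{-2}}2+o(1)\Big)\varepsilon.
$$

*Two-group placement.* Take $\gamma=\varepsilon^2/(4(1-\varepsilon))$. For $u<\varepsilon^3$, the expression in (2) is at least $\varepsilon$. For $u\ge\varepsilon^3$, it is at least

$$
\varepsilon(1-u)+\frac{1-\varepsilon}{s+1}+\gamma u(s+1)-\gamma\ \ge\ \varepsilon(1-u+\sqrt u)-\gamma\ \ge\ \varepsilon-\gamma.
$$

Thus $r_2(t)\ge\varepsilon-\gamma(1+t)=\varepsilon/2-O(\varepsilon^2)$. This proves (14). ∎

*Remark.* Store popular bits in $\lceil\varepsilon^{-2}\rceil$ caches and the other bits in $\lfloor t\rfloor-1$ caches. SCC delivery then has limiting rate at most $\varepsilon^2+\varepsilon\phi(\lfloor t\rfloor-1)$, which is below $r_2(t)$ for small $\varepsilon$. The optimality statement of [6] therefore cannot hold for every popularity distribution.
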